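\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\overline{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title{Epi-convergence in distribution of normal integrands:\\
a short proof of Ferger's criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger characterised epi-convergence in distribution of a net of normal
integrands by countably many events involving infima over closed balls. His
proof passes through epigraphs and a limit theorem for random closed sets. We
give a short proof that stays in the function space and starts from the
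definitions. It rests on one covering lemma: each open set of the epi-topology
is a union of members of the algebra generated by those events. The limit
theorem for random closed sets becomes a special case. In addition, a single
identity yields the convergence of the sets of $\epsilon$-optimal solutions.
\end{abstract}

\section{Introduction}

Throughout, $E$ is a locally compact second countable Hausdorff space, and
$\mathcal{G}$, $\mathcal{F}$ and $\mathcal{K}$ consist of its open, closed and
compact subsets. We fix a countable dense set $E_0\subseteq E$ and a compatible
metric $d$ whose closed balls
$$
 \cB(x,r):=\{y\in E: d(x,y)\le r\},\qquad x\in E,\ r\in\R,
$$
are compact. This is the setting of Ferger \cite{Ferger}; such a metric exists
by Vaughan \cite{Vaughan}. The interior and the boundary of a set $M$ are
written $M^0$ and $\partial M$.

Denote by $S$ the set of lower semicontinuous (lsc) functions
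$f:E\to[-\infty,\infty]$. For $M\subseteq E$ put
$I_M(f):=\inf_{y\in M}f(y)$, where $\inf\emptyset=\infty$. The
\emph{epi-topology} $\tau_e$ on $S$ is generated by the sets
\begin{equation}\label{subbase}
 \{I_G<t\}\quad\text{and}\quad\{I_K>s\},
 \qquad G\in\mathcal{G},\ K\in\mathcal{K},\ s,t\in\R.
\end{equation}
A \emph{normal integrand} is a Borel measurable map from a probability space
into $(S,\tau_e)$.

On any topological space, a net $(P_\alpha)$ of Borel probability measures
\emph{converges weakly} to a Borel probability measure $P$, in symbols
$P_\alpha\to_w P$, if
\begin{equation}\label{weak}
 \liminf_\alpha P_\alpha(O)\ge P(O)\quad\text{for every open set } O.
\end{equation}
Convergence in distribution, $\dto$, means weak convergence of the laws. For
normal integrands it is called \emph{epi-convergence in distribution}.

The main result of \cite{Ferger}, Theorem 3 in the numbering of the arXiv
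version, describes $P_\alpha\to_w P$ on $(S,\tau_e)$ by countably many events
$\{I_B\le a\}$, where $B$ is a closed ball. It is obtained there by proving a
criterion for random closed sets, applying it to epigraphs in $E\times\R$, and
carrying the conclusion back to $S$. We show that none of these three steps is
needed once one works with the algebra generated by the events $\{I_B\le a\}$.

Section 2 contains the criterion, its proof and a comparison with earlier
arguments. In section 3 we read off the criterion for random closed sets, and
section 4 treats $\epsilon$-optimal solutions. Neither of these two sections is
used for the main result. Our statement allows more general sets of radii than
the particular one of \cite{Ferger}; the appendix checks that this one is
included.

\section{Weak convergence on the function space $(S,\tau_e)$}

Let $P$ be a Borel probability measure on $S$, and let $D\subseteq\R$ be a
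countable set containing arbitrarily small positive numbers. The countably many
pairs
$$
 (B,a)=(\cB(x,r),\,r+q),\qquad x\in E_0,\ r\in D,\ q\in\Q,
$$
are called \emph{test pairs}. We say that $D$ is \emph{admissible} for $P$ if
\begin{equation}\label{cont}
 P(I_B\le a)=P(I_{B^0}<a)\quad\text{for every test pair }(B,a).
\end{equation}
This is the continuity condition of \cite{Ferger}. It rules out only countably
many radii, and the set $D$ used there satisfies it, see Lemma \ref{radii}.

Test pairs can be placed anywhere: given $y\in G\in\mathcal{G}$ and real numbers
$s<t$, there is a test pair $(B,a)$ with
\begin{equation}\label{rich}
 y\in B^0,\qquad B\subseteq G,\qquad s<a<t.
\end{equation}
Indeed, choose a positive $r\in D$ with $\cB(y,2r)\subseteq G$, then $x\in E_0$
with $d(x,y)<r$, and then a rational $q\in(s-r,t-r)$.

Let $\mathcal{C}$ be the algebra (not the $\sigma$-algebra) on $S$ generated by
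the closed sets $\{I_B\le a\}$, where $(B,a)$ runs through the test pairs. It is
a countable family of Borel sets.

\begin{lemma}\label{cover}
Every $O\in\tau_e$ is a union of members of $\mathcal{C}$.
\end{lemma}

\begin{proof}
Since $\mathcal{C}$ is stable under finite intersections, it suffices to treat
the sets in (\ref{subbase}).

Suppose that $I_G(f)<t$. Pick $y\in G$ and $s\in\R$ with $f(y)<s<t$. The test
pair in (\ref{rich}) satisfies
$$
 f\in\{I_B\le a\}\subseteq\{I_G<t\}.
$$

Suppose that $I_K(f)>s$. Pick $t\in\R$ with $s<t<I_K(f)$. The set $G:=\{f>t\}$
is open and contains $K$. By (\ref{rich}) and compactness there are finitely
many test pairs $(B_j,a_j)$ with $K\subseteq\bigcup_j B_j\subseteq G$ and
$s<a_j<t$. Then
\[
 f\in\bigcap_j\{I_{B_j}>a_j\}\subseteq\{I_K>s\}.\qedhere
\]
\end{proof}

In the following theorem, the equivalence of (i), (ii) and (iii) is Theorem 3
of \cite{Ferger}. We add statement (iv), which links the other three.

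\begin{theorem}\label{main}
Let $D$ be admissible for $P$. For every net $(P_\alpha)$ of Borel probability
measures on $S$, statements (i)--(iv) are equivalent:
\begin{itemize}
\item[(i)] $P_\alpha\to_w P$ on $(S,\tau_e)$.
\item[(ii)] For all $m\in\N$ and all test pairs $(B_1,a_1),\dots,(B_m,a_m)$,
$$
 \lim_\alpha P_\alpha\Big(\bigcap_{j=1}^m\{I_{B_j}\le a_j\}\Big)
 =P\Big(\bigcap_{j=1}^m\{I_{B_j^0}\le a_j\}\Big).
$$
\item[(iii)] For all $m\in\N$ and all test pairs $(B_1,a_1),\dots,(B_m,a_m)$,
$$
 \lim_\alpha P_\alpha\Big(\bigcap_{j=1}^m\{I_{B_j}>a_j\}\Big)
 =P\Big(\bigcap_{j=1}^m\{I_{B_j^0}>a_j\}\Big).
$$
\item[(iv)] $\lim_\alpha P_\alpha(C)=P(C)$ for all $C\in\mathcal{C}$.
\end{itemize}
The right-hand sides in (ii) and (iii) do not change if each $B_j^0$ is replaced
by $B_j$.
\end{theorem}

\begin{proof}
For each test pair we have
$$
 \{I_{B^0}<a\}\subseteq\{I_{B^0}\le a\}\subseteq\{I_B\le a\}.
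$$
The first set is open, the third is closed, and by (\ref{cont}) they differ by a
$P$-null set. Hence $P(\partial\{I_B\le a\})=0$, and the last sentence of the
theorem holds. In particular, (ii) and (iii) are special cases of (iv).

\emph{Each of (ii) and (iii) implies (iv).} Since $1_{C^c}=1-1_C$ and
$1_{C\cap C'}=1_C1_{C'}$, the indicator of any $C\in\mathcal{C}$ is a polynomial
in the indicators of the sets $\{I_B\le a\}$. So it is a linear combination of
the constant $1$ and of indicators of the intersections on the left of (ii).
Integrating, we get (iv) from (ii). The sets $\{I_B>a\}$ generate the same
algebra, so the argument also applies to (iii).

\emph{(iv) implies (i).} Let $O$ be open. As $\mathcal{C}$ is a countable
algebra, Lemma \ref{cover} provides sets $C_n\in\mathcal{C}$ with
$C_n\uparrow O$. Therefore
$$
 \liminf_\alpha P_\alpha(O)\ge\sup_n\lim_\alpha P_\alpha(C_n)
 =\sup_n P(C_n)=P(O).
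$$

\emph{(i) implies (iv).} The sets with $P$-null boundary form an algebra,
because $\partial(C^c)=\partial C$ and
$\partial(C\cap C')\subseteq\partial C\cup\partial C'$. This algebra contains
the generators of $\mathcal{C}$. By (\ref{weak}), every $C\in\mathcal{C}$ thus
satisfies $P(C)=P(C^0)\le\liminf_\alpha P_\alpha(C)$. The same inequality for
$C^c$ gives (iv).
\end{proof}

For normal integrands $Z_\alpha$ and $Z$, defined on spaces with probability
measures $\mathbb{P}_\alpha$ and $\mathbb{P}$, and for $D$ admissible for the
law of $Z$, the theorem says that $Z_\alpha\dto Z$ in $(S,\tau_e)$ exactly when
$$
 \mathbb{P}_\alpha\Big(\inf_{\cB(x_j,r_j)}Z_\alpha>r_j+q_j,\ 1\le j\le m\Big)
 \rightarrow
 \mathbb{P}\Big(\inf_{\cB(x_j,r_j)}Z>r_j+q_j,\ 1\le j\le m\Big)
$$
for every choice of $m\in\N$, $x_j\in E_0$, $r_j\in D$ and $q_j\in\Q$.

Criteria of this kind for sequences, with other classes of test sets, go back to
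Salinetti and Wets \cite{SalWets} and, for upper semicontinuous functions, to
Vervaat \cite{Vervaat}; see also Proposition 5.3.20 in Molchanov
\cite{Molchanov}. For random closed sets see Norberg \cite{Norberg}. A standard
way to prove such results, followed for random closed sets in Chapter 16 of
Kallenberg \cite{Kallenberg}, is to extract a weak limit point and to identify
it. On $S$ this requires the compactness and metrisability of $\tau_e$,
Prokhorov's theorem and a uniqueness theorem for the law. It also requires an
approximation step, since the test events need not be continuity sets of the
unknown limit point. Ferger \cite{Ferger} instead starts from a known countable
base of the Fell topology, approximates the balls in it from inside and outside,
and proves convergence on a $\pi$-system by induction. He applies the result in
$E\times\R$, separately for (ii) and (iii), and restricts to the subspace of
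epigraphs. He then returns to $S$ by the continuous mapping theorem and the
theorem in Attouch \cite{Attouch} that the epigraph map is a homeomorphism. In
the proof above, Lemma \ref{cover} is the only fact about $\tau_e$ that is used
beyond its definition.

The ingredients we keep are classical. The step from (iv) to (i) is the argument
of Kolmogorov and Prokhorov, see Theorem 2.2 in Billingsley \cite{Billingsley};
Ferger uses it too, on the hyperspace. The step from (i) to (iv) is the usual
portmanteau argument. The covering in Lemma \ref{cover} is of the kind by which
one shows that the Fell topology and its relatives are second countable, compare
\cite{Molchanov,Vervaat}. Our contribution is to combine them directly on $S$,
through the algebra $\mathcal{C}$, so that all other steps drop out.

\begin{remark}
The set $D$ need not be dense in $[0,\infty)$, as it is in \cite{Ferger}: one
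admissible sequence $r_k\downarrow0$ is enough. More generally, the proof works
unchanged for every countable family of pairs $(B,a)\in\mathcal{K}\times\R$ with
properties (\ref{cont}) and (\ref{rich}). If (ii) or (iii) is assumed with $B_j$
in place of $B_j^0$, then (i) follows even without (\ref{cont}).
\end{remark}

\section{Weak convergence on the hyperspace $(\mathcal{F},\tau_F)$}

For $M\subseteq E$ write
$\mathcal{H}(M):=\{F\in\mathcal{F}:F\cap M\ne\emptyset\}$ and
$\mathcal{M}(M):=\mathcal{F}\setminus\mathcal{H}(M)$. The sets $\mathcal{H}(G)$,
$G\in\mathcal{G}$, and $\mathcal{M}(K)$, $K\in\mathcal{K}$, generate the
\emph{Fell topology} $\tau_F$. The next statement contains Theorem 1 of
\cite{Ferger}. There it is the tool for the main theorem, whereas here it is a
consequence.

\begin{corollary}
Let $Q_\alpha$ and $Q$ be Borel probability measures on $(\mathcal{F},\tau_F)$.
Let $D\subseteq\R$ be countable and contain arbitrarily small positive numbers.
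Suppose that $Q(\mathcal{H}(B))=Q(\mathcal{H}(B^0))$ for all balls $B=\cB(x,r)$
with $x\in E_0$ and $r\in D$. Then $Q_\alpha\to_w Q$ if and only if
$Q_\alpha(\mathcal{H}(U))\to Q(\mathcal{H}(U))$ for every finite union $U$ of
such balls.
\end{corollary}

\begin{proof}
Define $\iota:\mathcal{F}\to S$ by $\iota(F):=-\infty$ on $F$ and
$\iota(F):=\infty$ off $F$. For all $M\subseteq E$ and $a\in\R$,
$$
 \iota^{-1}\{I_M<a\}=\iota^{-1}\{I_M\le a\}=\mathcal{H}(M).
$$
Thus $\tau_F=\{\iota^{-1}(O):O\in\tau_e\}$, so $Q_\alpha\to_w Q$ is equivalent
to $Q_\alpha\circ\iota^{-1}\to_w Q\circ\iota^{-1}$. The same identity shows that
$D$ is admissible for $Q\circ\iota^{-1}$, and that the pre-image of
$\bigcap_j\{I_{B_j}>a_j\}$ is $\mathcal{M}(\bigcup_jB_j)$. Now use the
equivalence of (i) and (iii) in Theorem \ref{main}.
\end{proof}

\section{Application to sets of $\epsilon$-optimal solutions}

For $f\in S$ and $\epsilon\in\R_+:=[0,\infty)$, the $\epsilon$-optimal solutions
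form the set
$$
 A(f,\epsilon):=\{y\in E:f(y)\le I_E(f)+\epsilon\},
$$
which is closed as a sublevel set of $f$. Give $\R_+$ the topology $\mathcal{T}$
generated by the intervals $[0,\delta)$, $\delta>0$. The sets $\mathcal{M}(K)$,
$K\in\mathcal{K}$, are a base of the \emph{upper Fell topology} $\tau_{uF}$.
Working with the sets (\ref{subbase}) also shortens the proof of Theorem 5 in
\cite{Ferger}, which we state next. The argument is modelled on the one for
Berge's maximum theorem \cite{Berge}. It needs neither the sequential
description of epi-convergence nor outer limits of sets.

\begin{theorem}
The map $A:(S\times\R_+,\tau_e\times\mathcal{T})\to(\mathcal{F},\tau_{uF})$ is
continuous. Consequently, if $(Z_\alpha,\epsilon_\alpha)\dto(Z,\epsilon)$ in the
first space, then $A(Z_\alpha,\epsilon_\alpha)\dto A(Z,\epsilon)$ in the second.
The latter convergence is equivalent to
\begin{equation}\label{upper}
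 \limsup_\alpha\mathbb{P}_\alpha\Big(A(Z_\alpha,\epsilon_\alpha)\in
 \bigcap_{K\in\mathcal{K}^*}\mathcal{H}(K)\Big)
 \le\mathbb{P}\Big(A(Z,\epsilon)\in\bigcap_{K\in\mathcal{K}^*}\mathcal{H}(K)\Big)
 \quad\text{for all }\mathcal{K}^*\subseteq\mathcal{K}.
\end{equation}
\end{theorem}

\begin{proof}
An lsc function attains its infimum on a compact set $K\neq\emptyset$. Hence
$$
 A^{-1}(\mathcal{M}(K))=\{(f,\epsilon):I_K(f)>I_E(f)+\epsilon\}
 =\bigcup_{s\in\R,\ \delta>0}\big(\{I_E<s\}\cap\{I_K>s+\delta\}\big)
 \times[0,\delta),
$$
also when some of the infima are infinite. This set is open, and
$\mathcal{M}(\emptyset)=\mathcal{F}$, so $A$ is continuous. Applying
(\ref{weak}) to the pre-images of open sets gives the convergence in
distribution. Finally, the intersections in (\ref{upper}) are precisely the
$\tau_{uF}$-closed sets, so (\ref{upper}) is (\ref{weak}) written for
complements.
\end{proof}

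The results of \cite{Ferger} on convergence in the Fell topology and on
measurable selections are deduced there from this theorem and
\cite{FergerUpper}. We leave that deduction as it is.

\section{Appendix}

We recall the radii of \cite{Ferger}. Let $Q$ be the law under $P$ of the closed
set $\epi(f):=\{(y,t)\in E\times\R:f(y)\le t\}$. A compact set
$W\subseteq E\times\R$ is called a \emph{$Q$-continuity set} there if
$Q(\partial\mathcal{H}(W))=0$, the boundary being taken in the Fell topology
over $E\times\R$, or equivalently if
\begin{equation}\label{Qcont}
 Q(\mathcal{H}(W))=Q(\mathcal{H}(W^0)).
\end{equation}
Ferger's set of radii is $\{\rho\pm s_k:0<\rho\in\Q,\ k\in\N\}$. The sequence
$s_k\downarrow0$ is chosen so that, for each $r$ in this set, all the boxes
$$
 W=\cB(x,r)\times[q-r,q+r],\qquad x\in E_0,\ q\in\Q,
$$
are $Q$-continuity sets.

\begin{lemma}\label{radii}
\begin{itemize}
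\item[(a)] Ferger's set of radii is admissible for $P$.
\item[(b)] For all but countably many $r>0$, the equality in (\ref{cont}) holds
for all pairs $(\cB(x,r),r+q)$ with $x\in E_0$ and $q\in\Q$. In particular, an
admissible sequence $r_k\downarrow0$ exists.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set is countable and contains arbitrarily small positive numbers. With
$B=\cB(x,r)$, $a=r+q$ and $W$ as above,
$$
 \{f:\epi(f)\cap W^0\ne\emptyset\}\subseteq\{I_{B^0}<a\}\subseteq\{I_B\le a\}
 \subseteq\{f:\epi(f)\cap W\ne\emptyset\}.
$$
The first inclusion holds because $W^0=B^0\times(q-r,q+r)$. For the last, if
$I_B(f)\le a$, then $r\ge0$, and a minimiser $y$ of $f$ on $B$ gives
$(y,a)\in\epi(f)\cap W$. So (\ref{Qcont}) implies (\ref{cont}).

(b) For fixed $x$ and $q$, the function $h(r):=P(I_{\cB(x,r)}\le r+q)$ is
non-decreasing. If $\rho<r$, then $\cB(x,\rho)\subseteq\cB(x,r)^0$, and so
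$h(\rho)\le P(I_{\cB(x,r)^0}<r+q)\le h(r)$. The equality in (\ref{cont}) can
therefore fail only at the countably many jumps of $h$, and there are only
countably many pairs $(x,q)$.
\end{proof}

\begin{remark}
Of the two forms of the definition we used only (\ref{Qcont}). For completeness,
here is the standard reason why it follows from the other. Suppose that $F$
meets $W$ but not $W^0$, and let
$\mathcal{M}(L)\cap\mathcal{H}(G_1)\cap\dots\cap\mathcal{H}(G_n)$ be a basic
neighbourhood of $F$. Each open set $G_i\setminus L$ meets $F$, so it contains a
point $y_i\notin W$. The set $\{y_1,\dots,y_n\}$ lies in the neighbourhood and
misses $W$. Hence
$\mathcal{H}(W)\setminus\mathcal{H}(W^0)\subseteq\partial\mathcal{H}(W)$. The
same argument applies in $E$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Attouch} H. Attouch, \emph{Variational Convergence for Functions and
Operators}, Pitman, London, 1984.

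\bibitem{Berge} C. Berge, \emph{Topological Spaces}, Oliver and Boyd,
Edinburgh, 1963.

\bibitem{Billingsley} P. Billingsley, \emph{Convergence of Probability
Measures}, 2nd ed., Wiley, New York, 1999.

\bibitem{Ferger} D. Ferger, Epi-convergence in distribution of normal integrands
with applications to sets of $\epsilon$-optimal solutions, \emph{Kybernetika}
62 (2026), 18--34; arXiv:2507.16297.

\bibitem{FergerUpper} D. Ferger, Weak convergence of probability measures on
hyperspaces with the upper Fell-topology, arXiv:2403.18798 (2024).

\bibitem{Kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability},
2nd ed., Springer, New York, 2002.

\bibitem{Molchanov} I. Molchanov, \emph{Theory of Random Sets}, 2nd ed.,
Springer, London, 2017.

\bibitem{Norberg} T. Norberg, Convergence and existence of random set
distributions, \emph{Ann. Probab.} 12 (1984), 726--732.

\bibitem{SalWets} G. Salinetti and R. J.-B. Wets, On the convergence in
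distribution of measurable multifunctions (random sets), normal integrands,
stochastic processes and stochastic infima, \emph{Math. Oper. Res.} 11 (1986),
385--419.

\bibitem{Vaughan} H. E. Vaughan, On locally compact metrisable spaces,
\emph{Bull. Amer. Math. Soc.} 43 (1937), 532--535.

\bibitem{Vervaat} W. Vervaat, Random upper semicontinuous functions and extremal
processes, Report MS-R8801, CWI, Amsterdam, 1988; also in \emph{Probability and
Lattices} (W. Vervaat and H. Holwerda, eds.), CWI, Amsterdam, 1997, 1--56.

\end{thebibliography}

\end{document}
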